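# Random Constrained Trading Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kizilkale and Vohra (2020) show that a trading network with a polymatroid constraint has a competitive equilibrium under a separability assumption, and may have none without it. We determine, in one random model, how far this theorem extends if it need only hold with high probability. There are $k$ congested lines, $L$ direct buyers on each line, and one non-separable intermediary for each ordered pair of lines. Values per unit are constant and carry independent Gumbel shocks.

When each line has its own capacity, we compute the probability of equilibrium exactly. For unit capacities it is $(1+8k/L^2)^{-1/4}+o(1)$. Under the worst polymatroid on the lines it is $\exp(-k^2/2L^2)+o(1)$. Both results also hold in a two-sided version of the model in which sellers have finite stocks.

## 1 Introduction

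In a trading network, agents buy and sell indivisible contracts along the arcs of a graph. With quasi-linear utilities and $M^\sharp$-concave valuations, a competitive equilibrium exists (Hatfield et al. 2013). Kizilkale and Vohra (2020) add a polymatroid constraint that represents shared infrastructure. They prove existence when every valuation is the sum of an $M^\sharp$-concave function of purchases and a linear function of sales, or the reverse. They also give a two-agent example without an equilibrium, in which a purchase and its resale compete for the same capacity.

A single example leaves open whether the existence theorem is nearly true without separability. In this paper we answer that question for a random market with $k$ congested lines, constant values per unit and independent Gumbel (logit) shocks. Each line has $L$ direct buyers, who satisfy the hypotheses of the existence theorem. Each ordered pair of lines has one intermediary, who buys over the first line and resells over the second.

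Our first result is an exact formula for the probability of equilibrium when each line has a separate capacity. It depends only on $L$ and the number of odd capacities. For example, with $L=0$ and $2m$ odd capacities it is

$$\frac23\cdot\frac67\cdot\frac{10}{11}\cdots\frac{4m-2}{4m-1}.$$

With unit capacities, equilibrium changes from unlikely to likely at $L\asymp\sqrt k$.

Our second result identifies the worst case over all polymatroids on the lines. The probability is then $\exp(-k^2/2L^2)+o(1)$, so the threshold moves to $L\asymp k$. This is also the point beyond which no intermediary can outbid the direct buyers. Hence, in this model, the existence theorem holds with high probability for every polymatroid only when the non-separable agents do not trade at all.

The closest work on constrained markets that we know of gives conditions for existence over a whole class of valuations, together with counterexamples (Kojima, Sun, and Yu 2020; Jalota, Ostrovsky, and Pavone 2022). With unit capacities and $L=0$, our welfare problem is a random fractional matching problem. Wästlund (2010) and Lucibello et al. (2018) study its expected value under other cost distributions, whereas we compute the probability that its optimum is integral. Conditioning on the optimal basis of a random linear program is an idea of Dyer, Frieze, and McDiarmid (1986). The invariance in Lemma 3.2 parallels Kochetkov's (2013) count of plane bipartite trees with generic vertex weights.

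Section 2 sets up the model. Section 3 treats separate capacities and Section 4 treats general polymatroids.

## 2 Notation

A trading network is a directed multigraph whose arcs $E$ point from sellers to buyers. An **outcome** is an integer point of an integral polymatroid $P\subseteq\mathbb R_+^E$. Each agent has a quasi-linear utility. Her valuation has a finite domain and is $M^\sharp$-concave in her net flows (Murota 2003).

DEFINITION 2.1 *An outcome $x$, prices $p\in\mathbb R^E$ and tolls $\tau\in\mathbb R_+^E$ form a **competitive equilibrium** if $x$ maximizes $\tau\cdot x$ over $P$, and each agent's trades maximize her utility when the seller on arc $e$ receives $p_e$ and the buyer pays $p_e+\tau_e$.*

By linear programming duality, as in Bikhchandani and Mamer (1997), an equilibrium exists if and only if the sum of the concave extensions of the valuations has an integer maximizer over $P$. Kizilkale and Vohra use the same criterion.

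### 2.1 Background on Polymatroids

Throughout, $f$ is an integer valued, nondecreasing, submodular function on subsets of $[k]=\{1,\dots,k\}$, with $f(\emptyset)=0$. Put

$$P_f=\{y\ge0: y(S)\le f(S)\ \forall S\},\qquad B_f=\{y\in P_f: y([k])=f([k])\}.$$

Write $f(i|S)=f(S\cup\{i\})-f(S\setminus\{i\})$, which is nonincreasing in $S$. Given $y\in B_f$, a set $S$ is **tight** if $y(S)=f(S)$. Two elements are **linked** if no tight set contains exactly one of them. We use three standard facts (Fujishige 2005).

- The vertices of $B_f$ are integral. Every point of $P_f\setminus B_f$ can be increased in some coordinate without leaving $P_f$.
- A point $y\in B_f$ maximizes $\lambda\cdot y$ over $B_f$ if and only if every set $\{i:\lambda_i\ge\theta\}$ is tight.
- The classes of linked elements are the successive differences of a maximal chain of tight sets. So the equations of the tight sets amount to fixing an integer total on each class.

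### 2.2 The Random Market

There are $k$ lines, a supplier and a customer. The supplier and the customer have zero valuations. The other agents, called **traders**, are of two kinds.

- For each $(i,j)\in[k]^2$, an **intermediary** buys from the supplier over line $i$ and must resell the same quantity to the customer over line $j$. Her usage vector is $a_t=\chi_i+\chi_j$, where $\chi_i$ is the $i$th unit vector. If $i=j$ we call her a **loop**.
- For each $i$, there are $L$ **direct buyers** who buy from the supplier over line $i$. Their usage vector is $a_t=\chi_i$.

Trader $t$ values each unit at $\mu|a_t|+v_t$. Here $|a_t|\in\{1,2\}$ is the sum of the entries of $a_t$, and $\mu$ is a common markup. The shocks $v_t$ are independent with $\Pr(v_t\le v)=\exp(-e^{-v})$.

The vector of line loads must lie in $P_f$. This is a polymatroid constraint on the arcs: the rank of a set of arcs is $f$ of the set of lines it uses. Quantities are capped at $U=f([k])$, which excludes no feasible outcome. All valuations are $M^\sharp$-concave, and only the intermediaries are non-separable.

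Only the best direct buyer on each line matters, so we discard the others. Her shock, written $u_i$, satisfies $\Pr(u_i\le u)=\exp(-Le^{-u})$. This makes sense for every real $L>0$. For $L=0$ there are no direct buyers.

### 2.3 Optimality

With probability at least $1-k\exp(-e^{2\mu})$, every loop has a positive value. Every optimal load vector then lies in $B_f$, where the markup contributes only a constant. The welfare problem becomes

$$\max\sum_t v_tx_t\quad\text{s.t.}\quad y=\sum_t x_ta_t\in B_f,\quad x\ge0.\tag{1}$$

DEFINITION 2.2 *$\Pi(f,L)$ is the probability that problem (1) has an integer optimum.*

Thus $\Pi(f,L)$ is the probability of equilibrium in the congested limit $\mu\to\infty$. For finite $\mu$ the error is at most $k\exp(-e^{2\mu})$, which is $o(1)$ already for $\mu=\log\log k$.

By duality, a feasible $x$ is optimal if and only if there are line tolls $\lambda\in\mathbb R^k$, measured net of the markup, such that

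$$a_t\cdot\lambda\ge v_t\ \ \forall t,\qquad a_t\cdot\lambda=v_t\ \text{ if }x_t>0,\qquad y\text{ maximizes }\lambda\cdot y\text{ over }B_f.\tag{2}$$

Tolls that satisfy (2) for one optimum satisfy it for every optimum.

The next lemma transfers all our results to two-sided markets.

LEMMA 2.1 *Each realization of the market can be turned into a two-sided market that has an equilibrium if and only if the original does. In the new market every valuation is linear, subject to quantity bounds.*

**Proof.** Consider an intermediary with value $v$ per unit, incoming arc $e$ and outgoing arc $g$. Replace her by a buyer on $e$ and a seller on $g$. Join this seller to this buyer by an arc $h$ of capacity $U$ that uses no line. Each of the two agents trades at most $U$ units in total, and the seller has zero cost. With $M=|v|+1$, the buyer values $e$ at $M$ and $h$ at $2M-v$, and the customer values $g$ at $M$. These valuations are $M^\sharp$-concave.

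Given $x_e$ and $x_g$, it is optimal to set $x_h=U-\max(x_e,x_g)$. The three arcs then yield

$$(2M-v)U+v\min(x_e,x_g)-(M-v)|x_e-x_g|.$$

Lowering the larger of $x_e,x_g$ is feasible, so every optimum has $x_e=x_g$. The optima of the two markets therefore correspond, and the correspondence preserves integrality. ∎

## 3 Separate Capacities

In this section $f(S)=b(S)$ for a positive vector $b$, so the constraint in (1) is $y=b$.

THEOREM 3.1 *Let $b$ be a positive integer vector with $n$ odd entries. Let $X,Y$ be independent Gamma variables of shape $1/4$ and scale $1$. For every $L\ge0$,*

$$\Pi(f,L)=\Psi(n,L):=\mathbb E\left[\left(\frac{L^2/4+X-Y}{L^2/4+X+Y}\right)^{n}\right].$$

A **basis** $\mathcal B$ is a set of $k$ traders with linearly independent usage vectors. View its intermediaries as the edges of a graph on the lines. By independence, each component has as many traders as lines, so it is a spanning tree with one more trader. If that trader is a direct buyer, the component is **rooted**. Otherwise she closes a cycle, which must be odd (a loop has length one), and the component is **cyclic**.

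LEMMA 3.1 *For integer $b$, the solution of $\sum_{t\in\mathcal B}x_ta_t=b$ is integral on every rooted component. It is integral on a cyclic component $K$ if and only if $b(K)$ is even.*

**Proof.** On a cyclic component $b(K)=2\sum_t x_t$, so the condition is necessary. Conversely, remove leaves one at a time, keeping the line of the direct buyer or the cycle. Each removal determines an integer volume and preserves the parity of the remaining total. What is left is a single direct buyer, whose volume is an integer, or an odd cycle. On the cycle, each volume is half an alternating sum of integers whose total is even. ∎

A basis determines volumes $x$ and tolls $\lambda$. It is **feasible** if $x\ge0$, and **optimal** if (2) also holds. An optimal basis always exists. Almost surely $a_t\cdot\lambda>v_t$ for all traders outside it, and then the optimum of (1) is unique.

Call a positive real vector $b$ **generic** if its entries are linearly independent over $\mathbb Q$. For generic $b$ no basic volume is zero, so the optimal basis is almost surely unique. Its **pattern** is the partition of $[k]$ into components, with each block marked as rooted or cyclic. Define

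$$J_D=\int_0^\infty\frac{s^{D-1}}{(D-1)!}e^{-s^2-Ls}\,ds,\qquad \alpha_m=\frac{4^m(m-1)!}{2},\qquad\beta_m=\frac{(2m-2)!}{(m-1)!}.$$

LEMMA 3.2 *For every generic $b$, a given pattern with $r$ rooted blocks has probability*

$$L^rJ_{2k-r}\prod_{K\text{ cyclic}}\alpha_{|K|}\prod_{K\text{ rooted}}\beta_{|K|}.$$

*In particular, the law of the pattern does not depend on $b$.*

**Proof.** Fix a feasible basis $\mathcal B$ with $r$ direct buyers, and let $d=\sum_{t\in\mathcal B}a_t$. Change variables from $(v_t)_{t\in\mathcal B}$ to $\lambda$, and then to $z_i=e^{-\lambda_i}$.

Intermediary $(i,j)$ contributes the factor $e^{-z_iz_j}$. It is part of her density if she is in $\mathcal B$, and it is $\Pr(v_t<a_t\cdot\lambda)$ if she is not. Likewise, the direct buyer on line $i$ contributes $e^{-Lz_i}$. With $s=\sum_i z_i$, Dirichlet's integral gives

$$\Pr(\mathcal B\text{ optimal})=|\det\mathcal B|\,L^r\int_{\mathbb R_+^k}\prod_i z_i^{d_i-1}\,e^{-s^2-Ls}\,dz=\omega(\mathcal B)L^rJ_{2k-r},$$

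where $\omega(\mathcal B)=|\det\mathcal B|\prod_i(d_i-1)!$.

Let $W_r$ be the sum of $\omega(\mathcal B)$ over the feasible bases with $r$ direct buyers. It does not depend on $L$, and

$$\sum_{r=0}^kW_rL^rJ_{2k-r}=1\quad\text{for all }L>0.\tag{3}$$

This identity determines the $W_r$. Indeed, if two solutions first differ at index $r$, subtract them, divide by $L^r$ and let $L\to0$ to get a contradiction. With $\phi(s)=s^2+Ls$, expanding $\int_0^\infty(\phi^k)'e^{-\phi}\,ds=k!$ gives a solution. Hence

$$W_r=\frac{(2k-r)!}{r!\,(k-r)!}.\tag{4}$$

Now apply (4) to the submarket on each $S\subseteq[k]$, and write $W_r(S)$ for its weights, with $W_0(\emptyset)=1$. Let $\alpha(S)$ and $\beta(S)$ be the total weights of its connected feasible bases that are cyclic and rooted, respectively. Both $\omega$ and feasibility factor over components, so

$$W_0(S)=\sum_{\text{partitions of }S}\ \prod_K\alpha(K),\qquad W_1(S)=\sum_{\emptyset\ne K\subseteq S}\beta(K)\,W_0(S\setminus K).$$

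By induction, $\alpha(S)$ and $\beta(S)$ depend only on $|S|$. By (4), the exponential generating functions of $W_0$ and $W_1$ are $F=(1-4z)^{-1/2}$ and $(F-1)/2$. Those of $\alpha$ and $\beta$ are therefore $\log F$ and $(1-\sqrt{1-4z})/2$, which give $\alpha_m$ and $\beta_m$. Summing $\Pr(\mathcal B\text{ optimal})$ over the bases with the given pattern completes the proof. ∎

For $L=0$ this law is the Ewens (1972) distribution with parameter $1/2$.

LEMMA 3.3 *The restriction of the pattern to a nonempty set $S$ has the law of the pattern of the submarket on $S$.*

**Proof.** By symmetry and induction it suffices to delete line $k$. Take generic capacities $b'$ on $[k-1]$, and let $\mathcal B'$ be the optimal basis of that submarket. Extend its tolls by the least $\lambda_k$ such that $a_t\cdot\lambda\ge v_t$ for all traders who use line $k$. Let $t$ be one of them for whom equality holds.

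The set $\mathcal B'\cup\{t\}$ is a basis. It is feasible for $(b',\varepsilon)$ when $\varepsilon>0$ is small, and so it is optimal. There are finitely many bases, so one $\varepsilon$ with $(b',\varepsilon)$ generic works for all realizations. In this basis line $k$ is a leaf or a component by itself, and deleting it gives the pattern of $\mathcal B'$. By Lemma 3.2, the special choice of capacities does not affect the law. ∎

**Proof of Theorem 3.1.** Choose a generic $b'$ so close to $b$ that every basis feasible for $b'$ is feasible for $b$. The optimal basis for $b'$ then gives the unique optimum for $b$. By Lemmas 3.1 and 3.3, $\Pi(f,L)$ is the probability that every cyclic block has even size in the pattern on $n$ lines. For $n=0$ this probability is $1$.

Put $A=L^2/4$, $R=X+Y$, $\Delta=(X-Y)/R$ and $\Theta=R/(R+A)$. The variable $R$ is Gamma of shape $1/2$ and is independent of $\Delta$. We use the classical integral

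$$e^{-L\sqrt g}=\mathbb E\,e^{-gA/R}\qquad(g\ge0).\tag{5}$$

Let $C$ be the union of the cyclic blocks. By Lemma 3.3, (4) and (5), a given set of $m\ge1$ lines is contained in $C$ with probability

$$\frac{(2m)!}{m!}J_{2m}=\int_0^\infty\frac{g^{m-1}}{(m-1)!}e^{-g-L\sqrt g}\,dg=\mathbb E\,\Theta^m.$$

By inclusion-exclusion, a given set of $m$ lines equals $C$ with probability $\mathbb E[\Theta^m(1-\Theta)^{n-m}]$.

Given $C$, Lemma 3.2 shows that its partition has probability proportional to $\prod_K\alpha_{|K|}$. The even part of $\log F$ is $-\frac14\log(1-16z^2)$. So, if $|C|=m$, all its blocks are even with probability

$$\frac{[z^m](1-z^2)^{-1/4}}{[z^m](1-z)^{-1/2}}=\frac{\mathbb E(X-Y)^m}{\mathbb E R^m}=\mathbb E\,\Delta^m.$$

The first equality holds because the two series are the moment generating functions of $X-Y$ and $R$. Summing over $C$ gives $\mathbb E(1-\Theta+\Theta\Delta)^n=\Psi(n,L)$. ∎

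In the asymptotic formulas below, the value at $L=0$ is the limit as $L\to0$.

COROLLARY 3.1

*(a) $\Psi(n,0)=0$ for odd $n$, and*
$$\Psi(2m,0)=\prod_{j=1}^m\frac{4j-2}{4j-1}\sim\frac{\Gamma(3/4)}{\Gamma(1/2)}\,m^{-1/4}.$$

*(b) $\Psi(n,L)\ge1-2n/L^2$ for $L>0$. As $n\to\infty$, $\Psi(n,L)=(1+8n/L^2)^{-1/4}+o(1)$ uniformly in $L$.*

*(c) Let all capacities be one, and let $\eta$ be the expected share of capacity used by intermediaries in (1). As $k\to\infty$, uniformly in $L$,*
$$\Pi(f,L)=\sqrt{\frac{1-\eta}{1+\eta}}+o(1).$$

**Proof.** (a) The ratio of coefficients above vanishes at odd indices. At index $2m$ it equals $(1/2)_m/(3/4)_m$, in rising factorials.

(b) The base of the power in $\Psi$ is $1-2Y/(A+R)\in[-1,1]$, so Bernoulli's inequality gives the bound. For the limit, pass to a subsequence along which $8n/L^2\to\sigma\in[0,\infty]$. The power converges almost surely to $e^{-\sigma Y}$, whose mean is $(1+\sigma)^{-1/4}$.

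(c) If $L=0$ then $\eta=1$, so let $L>0$. By Lemma 3.1, the direct buyer of a rooted block buys one unit if the block has odd size and none otherwise. By Lemmas 3.2 and 3.3 and the derivative of (5), $m$ given lines lie in one rooted block with probability

$$\beta_mLJ_{2m-1}=\mathbb E[(A/R)\Theta^m].$$

The sum $\sum_{m\ge1}(-2)^{m-1}\binom{\ell}{m}$ is $1$ for odd $\ell$ and $0$ for even $\ell$. Therefore

$$1-\eta=\mathbb E\left[\frac{A}{2kR}\left(1-(1-2\Theta)^k\right)\right].$$

The integrand lies in $[0,1]$. If $8k/L^2\to\sigma\in[0,\infty]$, the expectation tends to

$$\mathbb E\int_0^1e^{-\sigma Rs}\,ds=\frac{2}{1+\sqrt{1+\sigma}}.$$

Hence $(1-\eta)/(1+\eta)\to(1+\sigma)^{-1/2}$, and (b) completes the proof. ∎

## 4 Impossibility

With separate capacities, $L\gg\sqrt k$ makes equilibrium likely. We now show that general polymatroids require $L\gg k$, and we find the limiting probability in the worst case.

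THEOREM 4.1

*(a) For every $f$ and every $L>0$, $\Pi(f,L)\ge\exp(-k(k+1)/L^2)$.*

*(b) There is an absolute constant $\gamma>0$ with the following property. For each $k\ge24$ there is an $f$, with $f(S)$ depending only on $|S|$ and $f([k])$ even, such that for all $L\ge0$,*
$$\Pi(f,L)\le3\exp\left(-\frac{\gamma k^2}{k+L^2}\right).$$

*(c) As $k\to\infty$, uniformly in $L\ge0$,*
$$\inf_f\Pi(f,L)=\exp\left(-\frac{k^2}{2L^2}\right)+o(1).$$

Call an intermediary $t=(i,j)$ **viable** if $v_t>u_i+u_j$.

**Proof of Theorem 4.1(a).** If no intermediary is viable, their volumes can be handed to the direct buyers without loss. Problem (1) then maximizes a linear function over $B_f$ and has an integer optimum. Given $u$, this event has probability $\exp(-(\sum_ie^{-u_i})^2)$. The $e^{-u_i}$ are independent exponentials of rate $L$, so Jensen's inequality gives the bound. ∎

The upper bounds come from the following polymatroids.

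EXAMPLE 1 *For $m\le k$ and $r\in[k]$, let $h_r=4^{k+1-r}+1$ if $r$ is odd and $r\le m$, and let $h_r=4^{k+1-r}$ otherwise. Put*

$$f_m(S)=h_1+\dots+h_{|S|}.$$

*Since $h$ is positive and decreasing, $f_m$ is nondecreasing and submodular, and $B_{f_m}$ contains every permutation of $h$. Moreover,*

$$h_r>\sum_{q>r}h_q\quad\text{for all }r.\tag{6}$$

For these polymatroids the optimal tolls can be found by a descending clock. Lower all tolls together from $+\infty$. When $a_t\cdot\lambda$ reaches $v_t$, trader $t$ **fires**, and the tolls of her lines are frozen. Almost surely no two traders fire at once.

Number the lines $1,\dots,k$ in the order in which they freeze. There are three kinds of step.

- A direct buyer or a loop freezes one line and starts a **group**.
- An intermediary freezes two lines, called a **pair**, and starts a group.
- An intermediary with one frozen line freezes her other line, which **joins** the group of the first.

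LEMMA 4.1 *Almost surely, if a group $K$ started by a pair has $h(K)$ odd, then (1) with $f=f_m$ has no integer optimum.*

**Proof.** Let $\lambda$ be the final tolls. We give volumes to the traders who fired, in reverse order of firing.

If $t$ froze the single line $r$, choose $x_t$ to bring the load on $r$ to $h_r$. Later traders have put at most $\sum_{q>r}h_q$ on this line, so $0\le x_t\le h_r$ by (6).

If $t$ froze the pair $r,r+1$, choose $x_t\ge0$ to bring their combined load to $h_r+h_{r+1}$. The two loads differ by at most $\sum_{q>r+1}h_q<h_r-h_{r+1}$. So both lie in $[h_{r+1},h_r]$.

The resulting load vector is a convex combination of vectors obtained from $h$ by swaps within pairs. Each of them maximizes $\lambda\cdot y$ over $B_{f_m}$, so (2) holds.

Consequently every optimum $x$ uses only traders who fired and makes every upper level set of $\lambda$ tight. A group is a union of level sets, so the load on $K$ is $h(K)$. The traders who fired and use $K$ are intermediaries with both lines in $K$. Thus $h(K)=2\sum x_t$, summed over these traders, and $x$ is not integral. ∎

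**Proof of Theorem 4.1(b).** Take $f_m$ with $m=4\lfloor k/24\rfloor$. Then $k/12\le m\le k/6$, and $f_m([k])$ is even.

Measure time by $s$, where the unfrozen tolls equal $-\log s$. Let $Z_s$ be the number of pairs whose groups no other line has joined. Let $T$ be the first time at which at least $m$ lines are frozen.

If $Z_T\ge2$, one of these pairs lies among the first $m$ lines. Its two values of $h$ have an odd sum, and every line that joins later has even $h$. By Lemma 4.1, an integer optimum therefore requires $Z_T\le1$.

For an intermediary, $e^{-v_t}$ is exponential of rate one. By memorylessness, she fires at rate $2s$ if neither of her lines is frozen, and at rate at most $s$ if exactly one is. With $\nu$ unfrozen lines, $Z$ thus rises by one at rate $2s\nu(\nu-1)$ and falls by one at rate at most $4s\nu Z$.

Before time $T$ we have $\nu-1\ge k-m$ and $Z\le m/2$. So the drift of $2^{-Z}$ is at most

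$$-2^{-Z}s\nu(\nu-1-4Z)\le-2^{-Z}\,sk^2/4.$$

Hence $2^{-Z_s}\exp(k^2s^2/8)$, stopped at $T$, is a nonnegative supermartingale. Optional stopping gives, for any $s_0>0$,

$$\Pr(Z_T\le1,\ T\ge s_0)\le2\exp(-k^2s_0^2/8).$$

Set $s_0=1/(200\sqrt{k+L^2})$. If $T<s_0$, at least $m/2$ traders satisfy $e^{-v_t}\le s_0^{|a_t|}$. These events are independent, and their probabilities sum to at most $k^2s_0^2+kLs_0\le k/100$. The Chernoff bound gives

$$\Pr(T<s_0)\le\exp\left((e-1)k/100-k/24\right)\le e^{-k/50}.$$

Adding the two bounds proves the claim with $\gamma=1/320000$. ∎

For $L=0$ this example contrasts sharply with Section 3. Any integer point of $B_{f_m}$, imposed as a vector of separate capacities, gives an equilibrium with probability $\Omega(k^{-1/4})$. Allowing substitution among these vectors lowers the probability to $e^{-\Omega(k)}$.

It remains to treat the critical range. Until the proof of (c), assume that $k\to\infty$ and $k/L\to\kappa\in(0,\infty)$.

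Given $u$, intermediaries are viable independently, $(i,j)$ with probability at most $e^{-u_i-u_j}$. So the number $N$ of viable intermediaries has mean at most $k(k+1)/L^2=O(1)$. The probability that a loop is viable, or that two viable intermediaries share a line, is $O(k/L^2+k^3/L^4)=o(1)$. We call the complementary event **disjointness**.

Call $t=(i,j)$ **dominant** if $v_t>2\max(u_i,u_j)$. Given $u$, no intermediary is dominant with probability $\exp(-\sum_{i,j}\min(e^{-u_i},e^{-u_j})^2)$. For $i\ne j$ the minimum is exponential of rate $2L$, so its square has mean $1/(2L^2)$. The law of large numbers for U-statistics gives

$$\Pr(\text{no intermediary is dominant})\to e^{-\kappa^2/2}.\tag{7}$$

The next lemma shows that, in this range, no polymatroid creates any other obstruction.

LEMMA 4.2 *For any sequence of functions $f$, the probability that no intermediary is dominant and (1) has no integer optimum tends to zero.*

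**Proof.** Let $Q$ be the set of lines used by viable intermediaries, and let $S(\theta)=\{i:u_i>\theta\}$. We ignore events of probability zero.

*Step 1: an odd cycle.* Suppose that the event occurs and disjointness holds. Let $x$ be an optimal vertex, with loads $y$ and tolls $\lambda$. Since $\lambda\ge u$, every intermediary with $x_t>0$ is viable.

Merge each class of linked lines into one vertex. The positive entries of $x$ are the unique solution of the equations that fix the integer loads of the classes. If the active intermediaries formed a bipartite graph on the classes, this system would be totally unimodular and $x$ would be integral. So they contain an odd cycle $t_1,\dots,t_\ell$.

Tolls are constant on classes, so $\ell=1$ would make $t_1$ dominant. Hence $\ell\ge3$. Write $t_1=(i,j)$, and orient the cycle so that $j$ is linked to a line of $t_2$. By (2),

$$\lambda_i=\theta:=\tfrac12\left(v_{t_1}-v_{t_2}+\dots+v_{t_\ell}\right),\qquad\lambda_j=\theta':=v_{t_1}-\theta.\tag{8}$$

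Almost surely neither number equals an entry of $u$. So the direct buyers on $i$ and $j$ are inactive, and $y_i=y_j=x_{t_1}$. We claim that

$$f(i\,|\,S(\theta)\cup Q)\le y_i<f(i\,|\,S(\theta)),\tag{9}$$

and likewise for $j$ and $\theta'$.

For the upper bound, the set $V=\{\lambda>\theta\}$ is tight and contains $S(\theta)$. The set $V\cup\{i\}$ is not tight, because $i$ is linked to a different line, one used by $t_\ell$. So $y_i<f(i|V)\le f(i|S(\theta))$.

For the lower bound, let $V'=\{\lambda\ge\theta\}\cap(S(\theta)\cup Q)$. The other lines of the tight set $\{\lambda\ge\theta\}$ carry no load, so $V'$ is tight by monotonicity of $f$. It contains $i$, so $y_i\ge f(i|V')\ge f(i|S(\theta)\cup Q)$.

*Step 2: removing $Q$.* A **candidate** is any sequence of distinct viable intermediaries of odd length at least three. Define its $i,j,\theta,\theta'$ as in (8). Fix $\delta>0$. We show that, with probability $1-o(1)$, every candidate satisfies

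$$f(i\,|\,S(\theta-\delta))\le f(i\,|\,S(\theta)\cup Q),\tag{10}$$

and likewise for $j$ and $\theta'$.

Let $\xi,\xi'$ be independent exponentials of rate one. The expected number of viable non-loops with $|v_t-2\log L|>H$ is at most

$$\frac{k^2}{L^2}\left(e^{-H}+\mathbb E[\xi\xi';\ \xi\xi'>e^H]\right),$$

which is small for large $H$. As $N$ is bounded in probability, so are $\theta-\log L$ and $\theta'-\log L$, over all candidates. The $u_i-\log L$ are independent standard Gumbel variables. It follows that $|S(\theta-\delta)\setminus S(\theta)|\to\infty$ in probability, simultaneously for all candidates, and likewise for $\theta'$.

The law of the shocks is invariant under relabeling the lines. We may therefore fix the shocks and compose $f$ with a uniformly random permutation of $[k]$.

Let $Q_0=Q\setminus(S(\theta)\cup\{i\})$. Choose disjoint sets $Q_1,\dots,Q_M$ of size $|Q_0|$ in $S(\theta-\delta)\setminus(S(\theta)\cup Q)$, with $M\to\infty$. The numbers $f(i|S(\theta)\cup Q_p)$ for $0\le p\le M$ are exchangeable. So the one with $p=0$ is the strict minimum with probability at most $1/(M+1)$. Otherwise, for some $p\ge1$,

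$$f(i|S(\theta)\cup Q)=f(i|S(\theta)\cup Q_0)\ge f(i|S(\theta)\cup Q_p)\ge f(i|S(\theta-\delta)).$$

The number of candidates is bounded in probability, so a union bound gives (10).

*Step 3: an unlikely coincidence.* By (9), (10) and $y_i=y_j$, some candidate has intersecting intervals

$$\big[f(i|S(\theta-\delta)),\ f(i|S(\theta))\big)\quad\text{and}\quad\big[f(j|S(\theta'-\delta)),\ f(j|S(\theta'))\big).$$

Condition on $u$ and the set of viable intermediaries. Fix a candidate, and condition also on all shocks except $v_{t_2}$. Then $\theta+\theta'$ is fixed. Raising $\theta$ by at least $\delta$ moves the first interval entirely to the right of its old position, and the second entirely to the left. So the values of $\theta$ for which the intervals meet form a set of diameter at most $\delta$.

A standard Gumbel variable conditioned to exceed a threshold has density at most one, because its hazard rate is at most one. So $\theta$ has conditional density at most two, and the intervals meet with probability at most $2\delta$.

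On the event $N\le N_0$ there are at most $3N_0!$ candidates. The probability in the lemma is therefore at most $\Pr(N>N_0)+6\delta N_0!+o(1)$. Let $k\to\infty$, then $\delta\to0$, then $N_0\to\infty$. ∎

**Proof of Theorem 4.1(c).** It suffices to consider sequences along which $k/L\to\kappa\in[0,\infty]$. Part (a) covers $\kappa=0$ and part (b) covers $\kappa=\infty$. In the remaining case, (7) and Lemma 4.2 give $\inf_f\Pi(f,L)\ge e^{-\kappa^2/2}-o(1)$.

For the reverse inequality, take $f_k$ from Example 1. The clock keeps $\lambda\ge u$, so almost surely only viable intermediaries fire. Under disjointness, a dominant intermediary fires before the direct buyers on her lines. She freezes a pair $r,r+1$, and no other line joins it. Since $h_r+h_{r+1}$ is odd, Lemma 4.1 rules out an integer optimum. By (7), $\Pi(f_k,L)\le e^{-\kappa^2/2}+o(1)$. ∎

## 5 Conclusion

In this model, the importance of separability depends on the constraint. With separate capacities and $\sqrt k\ll L\ll k$, intermediaries trade and an equilibrium still exists with high probability. In the same range, the worst polymatroid admits an equilibrium with probability only $\exp(-\Theta(k^2/L^2))$. Our formulas use Gumbel shocks and constant values per unit. Whether the thresholds persist without these assumptions remains open.

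## References

Bikhchandani, S., and J. W. Mamer (1997). Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory* 74.

Dyer, M. E., A. M. Frieze, and C. J. H. McDiarmid (1986). On linear programs with random costs. *Mathematical Programming* 35.

Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. *Theoretical Population Biology* 3.

Fujishige, S. (2005). *Submodular Functions and Optimization*, 2nd ed. Elsevier.

Hatfield, J. W., S. D. Kominers, A. Nichifor, M. Ostrovsky, and A. Westkamp (2013). Stability and competitive equilibrium in trading networks. *Journal of Political Economy* 121.

Jalota, D., M. Ostrovsky, and M. Pavone (2022). Matching with transfers under distributional constraints. arXiv:2202.05232.

Kizilkale, C., and R. Vohra (2020). Constrained trading networks. arXiv:2008.09757.

Kochetkov, Y. (2013). Enumeration of one class of plane weighted trees. arXiv:1310.6208.

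Kojima, F., N. Sun, and N. N. Yu (2020). Job matching under constraints. *American Economic Review* 110.

Lucibello, C., E. M. Malatesta, G. Parisi, and G. Sicuro (2018). The random fractional matching problem. arXiv:1802.02997.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Wästlund, J. (2010). The mean field traveling salesman and related problems. *Acta Mathematica* 204.
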